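# The Price of Determinism in Constrained Bilevel Optimization with a Smooth Hyper-Objective

Claude

*Autonomous unpublished manuscript*

***Abstract*—If the lower level of a bilevel problem is strongly convex and unconstrained, deterministic penalty methods reach $\|\nabla\phi\|^2\le\epsilon$ on the hyper-objective $\phi$ with $\tilde{\mathcal O}(\epsilon^{-1})$ gradient queries. Jiang, Xiao and Chen sought this rate under inequality constraints through an $\mathcal O(1)$-smooth reformulation. We show that no deterministic method attains it, even if the constraints are $y\ge0$, the lower level is well conditioned, and $\phi$ is promised to be $\mathcal O(1)$-smooth. With $d$ upper-level and $m$ lower-level variables, the deterministic complexity of this class is $\tilde\Theta(\min\{d,m\}\epsilon^{-1})$ when $m$ exceeds a constant and $d\gtrsim\epsilon^{-1}\ln\epsilon^{-1}$. The lower bound also covers Hessian-vector products, and $\Omega(\min\{d,m\})$ queries are needed even when $\phi$ is a quadratic with identity Hessian. On the same class, a randomly perturbed penalty method with constant step size uses only $\tilde{\mathcal O}(\epsilon^{-1})$ queries. For methods that see only the penalty function and its gradient, the penalty constant needed in high dimension is $\sqrt d/\epsilon$, up to a logarithmic factor in the number of calls.**

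***Index Terms*—bilevel optimization, penalty, oracle complexity, randomization**

## I. Introduction

Bilevel optimization (BLO) models a decision that is judged by the optimal response of a second agent. That response is often constrained, as with nonnegative flows or quantities. We study the simplest such problem,

$$\min_{x\in\mathbb R^d}\phi(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x):=\arg\min_{y\in\mathbb R^m_+}g(x,y).\tag{1}$$

Here $f$ is the upper-level (UL) objective, the lower-level (LL) objective $g$ is strongly convex in $y$, and $\phi$ is the hyper-objective. We write $n=\min\{d,m\}$. The constraint $-y\le0$ is a special case of $c(x,y)\le0$ with linearly independent gradients. Lower bounds for (1) therefore apply to BLO with coupled constraints.

Penalty-based gradient descent (PBGD) [3], [4], in its alternating form ALT-PBGD [1], runs gradient descent on

$$F_\gamma(x):=\min_{y\ge0}\{f(x,y)+\gamma g(x,y)\}-\gamma\min_{y\ge0}g(x,y).\tag{2}$$

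Without constraints, and with Lipschitz Hessians, $F_\gamma$ is $\mathcal O(1)$-smooth and $\|\nabla F_\gamma-\nabla\phi\|=\mathcal O(1/\gamma)$. This gives $\|\nabla\phi\|^2\le\epsilon$ after $\tilde{\mathcal O}(\epsilon^{-1})$ deterministic queries [4], [5].

Jiang, Xiao and Chen [1, Theorems 1 and 3] assert that the smoothness bound persists under constraints; see also [2]. Since $F_\gamma\to\phi$ uniformly, such a bound would force $\phi$ to be smooth, whereas constraints can create kinks in $\phi$. The natural repair is to assume that $\phi$ is smooth. This leads to our question.

**(Q):** *If $\phi$ is $\mathcal O(1)$-smooth, does some reformulation or algorithm solve* (1) *at the rate of gradient descent?*

The answer is no for deterministic methods and yes for randomized ones. We measure progress by $\nabla\phi$. The metric in [1] is $\nabla F_\gamma$, which can vanish for every $\gamma$ at a point where $\|\nabla\phi\|=1$ (Example 1).

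**TABLE I: Queries needed for $\|\nabla\phi\|^2\le\epsilon$ when $\phi$ is smooth**

| Result | LL constraint | Method | Queries |
|---|---|---|---|
| [5] | none | deterministic | $\tilde{\mathcal O}(\epsilon^{-1})$ |
| Theorem 3(a) | $y\ge0$ | any deterministic | $\Omega(n\epsilon^{-1})$ |
| Proposition 4 | $y\ge0$ | finite differences | $\tilde{\mathcal O}(n\epsilon^{-1})$ |
| Theorem 5 | $y\ge0$ | randomized | $\tilde{\mathcal O}(\epsilon^{-1})$ |

The lower bound needs $n$ above a constant and $d\gtrsim\epsilon^{-1}\ln\epsilon^{-1}$. Tildes hide logarithms of $d$, $m$ and $1/\epsilon$.

### A. Contributions

Section III treats deterministic methods that use values, gradients and Hessian-vector products. **C1)** *They need $\Omega(n)$ queries even when $f$, $g$ and $\phi$ are all quadratic.* Consequently, a surrogate of accuracy $1/\gamma$ whose gradient they compute in $o(n)$ queries has worst-case smoothness $\Omega(\gamma)$. **C2)** *In high dimension their complexity is $\tilde\Theta(n\epsilon^{-1})$.* For $m\ge d$, this is the cost of differentiating $\phi$ numerically.

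Section IV treats randomized methods. **C3)** *A small perturbation of $x$ gives ALT-PBGD the rate $\tilde{\mathcal O}(\epsilon^{-1})$ on* (1) *when $\phi$ is smooth.* The step size is constant, and strict complementarity is not required. **C4)** *For methods that see only $F_\gamma$ and $\nabla F_\gamma$, the required penalty constant in high dimension is about $\sqrt d/\epsilon$,* in place of the customary $\epsilon^{-1/2}$.

### B. Prior art

The closest work is by Yang, Jiang and Yue [7]. They show that the penalty iteration can converge to a nonstationary point although $\phi$ is smooth and strongly convex. They correct it by perturbing $x$, a remedy suggested in [6], and prove Clarke and Goldstein stationarity guarantees for definable data. We pass from the failure of one iteration to a tight bound for all deterministic algorithms, and show that perturbation recovers the gradient descent rate. For linear inequality constraints, Kornowski et al. [8] give Goldstein stationarity rates and ask about dimension-free first-order methods. Theorem 1 excludes deterministic ones. Lower bounds for smooth strongly convex BLO such as [9] concern the condition number, which is constant here.

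Determinism is known to be costly for *nonsmooth* objectives [10], [11]. In our hard instances, $f$, $g$ and $\phi$ are all $C^\infty$ with bounded Hessians.

Several of our tools are borrowed. The identity $t=t_+-(-t)_+$ is a familiar trap for automatic differentiation [16], [17]. Robust chains, bounded radial maps and smooth gates come from [12], [13], [19]. Fixing one hidden direction per block of queries is used for derivative-free lower bounds in [14], [15]. Hiding a direction inside an approximation error appears in [18]. Our main new ingredient is Lemma 2, which makes the block argument work against an oracle that returns derivatives.

## II. Preliminary of the Penalty Reformulation

Fix a sufficiently large universal constant $\ell$. The following conditions are imposed on all of $\mathbb R^d\times\mathbb R^m$.

**Assumption 1** (Upper level)**.** *$f$ is $C^2$, $\ell$-smooth, and $\ell$-Lipschitz in $y$.*

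**Assumption 2** (Lower level)**.** *$g$ is $\ell$-smooth and $\frac12$-strongly convex in $y$, $\nabla^2g$ is $\ell$-Lipschitz, and $\|y^*(0)\|\le\ell$.*

**Assumption 3** (Hyper-objective)**.** *$\phi$ is $\ell$-smooth and $\phi(0)-\inf\phi\le\ell$.*

An *instance* is a pair $(f,g)$ satisfying all three. In our hard instances $\nabla^2f$ does not depend on $y$, so they also satisfy Assumptions 1–5 of [1]. The letters $C$ and $c_0$ denote positive constants that depend at most on $\ell$ and may change between occurrences. Throughout, $\epsilon$ is below a small universal constant.

A *query* $(x,y,v,w)$ returns the values and gradients of $f$ and $g$ at $(x,y)$, and the products of their Hessians there with $(v,w)$. Queries may be infeasible, the constraints are known, and all other computation is free. An algorithm is *deterministic* if its queries and its output $\hat x\in\mathbb R^d$ are functions of earlier replies. This model includes penalty, barrier, primal-dual and matrix-free implicit gradient methods. Our upper bounds use no Hessian-vector products.

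**Lemma 1.** *For $0\le\sigma\le1/(4\ell)$, let $y_\sigma(x)$ minimize $(g+\sigma f)(x,\cdot)$ over $\mathbb R^m_+$. Then $y_\sigma(x)$ is $C$-Lipschitz in $(x,\sigma)$. For $\gamma\ge4\ell$,*

$$F_\gamma(x)=\gamma\int_0^{1/\gamma}f(x,y_\sigma(x))\,d\sigma,\tag{3}$$

$$\nabla F_\gamma(x)=\nabla_xf(x,y_{1/\gamma})+\gamma\big(\nabla_xg(x,y_{1/\gamma})-\nabla_xg(x,y_0)\big).\tag{4}$$

*Moreover, $|F_\gamma-\phi|\le C/\gamma$ and $\|\nabla F_\gamma-\nabla\phi\|\le C$.*

These standard facts are proved in Appendix A. The gradient error need not tend to zero with $1/\gamma$.

**Example 1.** Let $\bar a=(3,-2,1,-2)$ and $\bar b=(1,1,-1,-1)$. For a scalar $t$, take the UL objective $\langle\bar a,y\rangle$ and the LL objective $\frac12\|y\|^2-t\langle\bar b,y\rangle$. Then $y^*=(t\bar b)_+$ and $\langle\bar a,y^*\rangle=t$. The penalty function is

$$P_\gamma(t)=\tfrac\gamma2\big(\|(t\bar b)_+\|^2-\|(t\bar b-\bar a/\gamma)_+\|^2\big).$$

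It equals $-4/\gamma$ on $[-1/\gamma,2/\gamma]$, and $P_\gamma''=\gamma$ on $(2/\gamma,3/\gamma)$.

Set $t=x$ and add $x^2/2$ to the UL objective. Then $\phi(x)=x^2/2+x$, but $0$ is a strict local minimizer of every $F_\gamma$. The smoothness constant of $F_\gamma$ is at least $1+\gamma$. Thus [1, Theorems 1 and 3] fail as stated, even for quadratic $\phi$.

## III. Complexity of Deterministic Methods

Example 1 alone is easy to circumvent, since a finite difference reveals the slope. We now construct instances that no deterministic method can circumvent cheaply.

### A. Hiding a linear function in the constraints

Let $k=\lfloor m/4\rfloor$. Let $Q$ be block diagonal, with $2k$ blocks $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ followed by an identity block of size $m-4k$. Then $I\preceq Q\preceq3I$. Put

$$a=k^{-1/2}(\mathbf 1_{2k},-\mathbf 1_{2k},0),\qquad S(z)=\arg\min_{y\ge0}\ \tfrac12y^\top Qy-\langle z,y\rangle .$$

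**Lemma 2.** *Let $m\ge20000$. Given at most $m/20000$ vectors in $\mathbb R^m$, there is a vector $b$ orthogonal to all of them with $\|b\|\le36$ and*

$$\langle a,S(tb)\rangle=t\quad\text{for all }t\in\mathbb R.\tag{5}$$

Without constraints, the slope in (5) would be $\langle Q^{-1}a,b\rangle$, so a single measurement of $b$ would determine it. This is the adjoint principle behind hypergradient methods. With constraints, the slope can be $1$ while a constant fraction of all linear measurements of $b$ vanish.

**Theorem 1.** *Let $n\ge40000$. For every deterministic algorithm making at most $n/40000$ queries, there is an instance with quadratic $f$ and $g$ such that*

$$\phi(x)=\tfrac12\|x\|^2+\langle u,x\rangle,\qquad\|u\|=1,\qquad\langle u,\hat x\rangle=0.$$

*In particular, $\|\nabla\phi(\hat x)\|\ge1$ and $\phi(\hat x)-\min\phi\ge\frac12$.*

The theorem also rules out replacing $F_\gamma$ by a better formulation.

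**Corollary 2.** *Let $n\ge40000$. Suppose a rule assigns to each instance of the form in Theorem 1 an $L$-smooth function $\tilde F$ with $|\tilde F-\phi|\le1/\gamma$. If a deterministic algorithm computes $\nabla\tilde F(0)$ to error $\frac12$ with at most $n/40000$ queries, then $L\ge\gamma/8-1$.*

These three statements are proved in Appendix B.

### B. Dimension and accuracy multiply

The cost in Theorem 1 can be imposed again at every step of a descent path.

**Theorem 3.** *Let $n\ge40000$ and fix a deterministic algorithm.*

*(a) If $d\ge C\epsilon^{-1}\ln\epsilon^{-1}$ and the algorithm makes at most $c_0n\epsilon^{-1}$ queries, then $\|\nabla\phi(\hat x)\|^2>\epsilon$ on some instance.*

*(b) If $d\ge C\epsilon^{-3/2}\ln\epsilon^{-1}$ and it makes at most $c_0n\epsilon^{-1/2}$ queries, then $\phi(\hat x)-\min\phi>\epsilon$ on some instance where $\phi$ is convex on the unit ball and has a global minimizer there.*

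*In both cases $f$, $g$ and $\phi$ are $C^\infty$.*

Part (a) is tight up to one logarithm.

**Proposition 4.** *A deterministic algorithm attains $\|\nabla\phi(\hat x)\|^2\le\epsilon$ on every instance with $\mathcal O(n\epsilon^{-1}\ln(n/\epsilon))$ queries.*

The proofs are in Appendices C and D.

## IV. Extension to Randomized Methods

### A. Perturbed ALT-PBGD

A random point avoids the bad intervals of Example 1. In general, however, there may be exponentially many active sets, and constraints may be degenerate on open sets. The next estimate is uniform over all instances.

**Lemma 3.** *Let $0<r\le\frac12$, $J=\lceil2\ell\ln(1/r)\rceil$ and $\gamma\ge(2m+1)^{J+1}r^{-2}$. If $\xi$ is uniform on $[0,r]^d$, then for every $x$,*

$$\mathbb E\|\nabla F_\gamma(x+\xi)-\nabla\phi(x+\xi)\|^2\le Cdr.$$

This penalty constant is quasi-polynomial, but only its logarithm enters the cost of the inner solves.

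**Algorithm 1** Perturbed ALT-PBGD

1. Set $x_0=0$, $T=\lceil40\ell^2/\epsilon\rceil$ and $r=c_0\epsilon/d$. Take the least $\gamma$ allowed by Lemma 3.
2. For $t=0,\dots,T-1$:
   - draw $\xi_t$ uniformly from $[0,r]^d$;
   - compute $y_0(x_t+\xi_t)$ and $y_{1/\gamma}(x_t+\xi_t)$ to distance $r/\gamma$ by projected gradient descent;
   - insert them in (4) to obtain $G_t$, and set $x_{t+1}=x_t-G_t/\ell$.
3. Output a uniformly random $\hat x\in\{x_0,\dots,x_{T-1}\}$.

**Theorem 5.** *On every instance, Algorithm 1 attains $\|\nabla\phi(\hat x)\|^2\le\epsilon$ with probability at least $0.9$. It uses $\mathcal O(\epsilon^{-1}\ln(2m)\ln(d/\epsilon))$ gradient queries.*

Both results are proved in Appendix E. In sufficiently high dimension, randomized methods need $\Omega(\epsilon^{-1})$ queries already for single-level smooth problems [12]. Hence Theorem 5 is optimal up to its logarithms.

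### B. How large the penalty must be

A *penalty method with cap $\Gamma$* is a possibly randomized algorithm that sees only $F_\gamma(x)$ and $\nabla F_\gamma(x)$, at adaptively chosen $x$ and $\gamma\in[4\ell,\Gamma]$. This includes ALT-PBGD with exact inner solves and any step sizes, momentum or perturbations of $x$. It excludes other uses of the inner solutions.

**Theorem 6.** *(a) For every penalty method with cap $\Gamma$ and $N$ calls, there is an instance with $m=4$ on which*

$$\Pr\big[\|\nabla\phi(\hat x)\|^2\le\epsilon\big]\le2(N+1)\exp\!\Big(-\frac{c_0d}{(1+\Gamma\epsilon)^2}\Big).$$

*(b) A penalty method with cap $C\sqrt d/\epsilon$ and $\mathcal O(\epsilon^{-2})$ calls attains $\|\nabla\phi(\hat x)\|^2\le\epsilon$ with probability at least $0.9$ on every instance.*

The proof is in Appendix F. For $N\ge2$ and $d\ge C\ln N$, success with probability $\frac12$ thus requires $\Gamma\ge c_0\epsilon^{-1}\sqrt{d/\ln N}$. With $\Gamma=\mathcal O(\epsilon^{-1/2})$, it requires exponentially many calls in $d$.

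## V. Conclusion

Smoothness of the hyper-objective does not give constrained BLO the deterministic rate of gradient descent. Under nonnegativity constraints and in high dimension, determinism costs a factor $\min\{d,m\}$ up to logarithms. A random perturbation and a large penalty constant remove that factor. The lower bounds carry over to general coupled constraints. The upper bounds are proved only for $y\ge0$, and we have not optimized their dependence on $\ell$.

## References

[1] L. Jiang, Q. Xiao, T. Chen. Improved analysis of penalty-based methods for bilevel optimization with coupled constraints. 2025.

[2] L. Jiang, Q. Xiao, L. Chen, T. Chen. Efficient penalty-based bilevel methods: Improved analysis, novel updates, and flatness condition. arXiv:2511.16796.

[3] H. Shen, Q. Xiao, T. Chen. On penalty-based bilevel gradient descent method. arXiv:2302.05185.

[4] J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.

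[5] L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. arXiv:2306.14853.

[6] J. Kwon, D. Kwon, S. Wright, R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. *ICLR*, 2024.

[7] Z. Yang, R. Jiang, M.-C. Yue. Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions. arXiv:2612.13051.

[8] G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, S. Sra. First-order methods for linearly constrained bilevel optimization. arXiv:2406.12771.

[9] L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.

[10] M. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.

[11] G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837.

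[12] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[13] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[14] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.

[15] W. Wu et al. Near-optimal deterministic exact-value complexity for smooth convex optimization. arXiv:2609.18230.

[16] S. Kakade, J. Lee. Provably correct automatic subdifferentiation for qualified programs. *NeurIPS*, 2018.

[17] J. Bolte, E. Pauwels. A mathematical model for automatic differentiation in machine learning. *NeurIPS*, 2020.

[18] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.

[19] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

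## Appendix

In the lower-bound constructions all constants are universal, and $\ell$ is chosen to exceed them. We use the standard spherical cap bound: if $u$ is uniform on the unit sphere of a $D$-dimensional subspace and $\|p\|\le B$, then

$$\Pr[|\langle u,p\rangle|\ge\tau]\le2\exp\big(-D\tau^2/(2B^2)\big).\tag{6}$$

### A. Proof of Lemma 1 and a descent estimate

Let $y$ and $\tilde y$ minimize differentiable convex functions $\varphi$ and $\tilde\varphi$ over $\mathbb R_+^m$, with $\tilde\varphi$ being $\mu$-strongly convex. Adding the two optimality conditions gives

$$\|y-\tilde y\|\le\mu^{-1}\|\nabla\varphi(y)-\nabla\tilde\varphi(y)\|.\tag{7}$$

Since $g+\sigma f$ is $\frac14$-strongly convex in $y$, this proves the Lipschitz claim. Danskin's theorem, applied to $\min_{y\ge0}(g+\sigma f)$ in $\sigma$ and in $x$, gives (3) and (4). By (3), $|F_\gamma-\phi|\le C/\gamma$. Finally, both $\nabla F_\gamma(x)$ and $\nabla\phi(x)$ lie within $C$ of $\nabla_xf(x,y_0(x))$. This follows from (4) for the former, and from the Lipschitz continuity of $y_0$ and $f(x,\cdot)$ for the latter. ∎

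All our algorithms iterate $x_{t+1}=x_t-G_t/\ell$ from $x_0=0$ for $T=\lceil40\ell^2/\epsilon\rceil$ steps. With $e_t=G_t-\nabla\phi(x_t)$, smoothness gives

$$\phi(x_{t+1})\le\phi(x_t)-\tfrac1{2\ell}\big(\|\nabla\phi(x_t)\|^2-\|e_t\|^2\big),$$

and hence

$$\frac1T\sum_{t<T}\|\nabla\phi(x_t)\|^2\le\frac\epsilon{20}+\frac1T\sum_{t<T}\|e_t\|^2.\tag{8}$$

If the errors so far are at most $C$, then $\phi(x_t)-\inf\phi\le CT$. Thus $\|\nabla\phi(x_t)\|\le C\sqrt T$ and $\|x_t\|\le CT^{3/2}$. At points within distance $1$ of $x_t$, projected gradient descent started at $0$ therefore solves an inner problem to distance $\delta$ in $\mathcal O(\ln(T/\delta))$ queries.

### B. Proofs for Section III-A

*Proof of Lemma 2.* Let $S_0$ be the analogue of $S$ for $k$ of the $2\times2$ blocks. It is positively homogeneous, and it is $1$-Lipschitz by (7). For $\beta\in\mathbb R^{2k}$ define

$$\psi(\beta)=\langle\mathbf 1,S_0(\beta)-S_0(-\beta)\rangle.$$

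This function is odd, positively homogeneous and $2\sqrt{2k}$-Lipschitz. Therefore

$$\langle a,S(t\beta,-t\beta,0)\rangle=t\,\psi(\beta)/\sqrt k\quad\text{for all }t\in\mathbb R.\tag{9}$$

On one block, the solutions for the inputs $(1,0)$, $(0,1)$ and $(1,1)$ are $(\frac12,0)$, $(0,\frac12)$ and $(\frac13,\frac13)$. Nonpositive inputs give $0$. So the blocks $(1,0)$, $(0,1)$ and $(-1,-1)$ contribute $\frac12$, $\frac12$ and $-\frac23$ to $\psi$.

Draw the blocks of $\beta$ independently and uniformly from these three vectors. Then $\mathbb E\psi(\beta)=k/9$. Each block has mean zero and covariance $\frac13\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, so $\mathbb E\beta\beta^\top\preceq I$.

Orthogonality of $(\beta,-\beta,0)$ to the given vectors means $P\beta=0$, where $P$ is an orthogonal projector of rank $q\le m/20000\le k/2592$. Since $\mathbb E\|P\beta\|\le\sqrt q$,

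$$\mathbb E\,\psi(\beta-P\beta)\ge k/9-2\sqrt{2kq}\ge k/18.$$

Choose an outcome $\beta'=\beta-P\beta$ with $\psi(\beta')\ge k/18$. It satisfies $\|\beta'\|\le\sqrt{2k}$. Then $b=\sqrt k\,(\beta',-\beta',0)/\psi(\beta')$ has norm at most $36$, and (9) gives (5). ∎

*Proof of Theorem 1.* Run the algorithm on $f=\frac12\|x\|^2+\langle a,y\rangle$ and $g_0=\frac12y^\top Qy$. Record its queries $(x_i,y_i,v_i,w_i)$ and its output $\hat x$. Choose a unit vector $u$ orthogonal to $\hat x$ and to all $x_i,v_i$. By Lemma 2, choose $b$ orthogonal to all $y_i,w_i$. Put

$$g(x,y)=\tfrac12y^\top Qy-\langle u,x\rangle\langle b,y\rangle.$$

At every query, the added term has zero value, zero gradient and zero Hessian-vector product. So the algorithm has the same run on $(f,g)$. By (5), $\phi(x)=\frac12\|x\|^2+\langle u,x\rangle$. Assumptions 1–3 hold because $\|a\|=2$ and $\|b\|\le36$. ∎

*Proof of Corollary 2.* Apply Theorem 1 with the computed gradient as the output. Then $e(t)=(\phi-\tilde F)(tu)$ satisfies $e'(0)\ge\frac12$, and $e'$ is $(L+1)$-Lipschitz. For $t=1/(2L+2)$,

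$$2/\gamma\ge e(t)-e(-t)\ge t-(L+1)t^2=1/(4L+4).$$

This rearranges to $L\ge\gamma/8-1$. ∎

### C. Proof of Theorem 3

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $[-\frac14,\frac14]$ and to $1$ outside $(-\frac12,\frac12)$. For $R\ge1$ put

$$\theta(t)=(1-\chi(t))\,t,\qquad\rho(x)=\big(1-\chi(\|x\|/(4R))\big)x.$$

Then $\rho(x)=x$ for $\|x\|\le R$, and $\|\rho\|\le2R$. Also $\|D^i\rho\|\le CR^{1-i}$ for $i=1,2,3$, in every dimension. Indeed, $\rho(x)=\zeta(\|x/R\|^2)x$ for a fixed smooth $\zeta$ that vanishes on $[4,\infty)$.

Fix a $C^\infty$ function $H$ on $\mathbb R^2$ that vanishes on $[-\frac12,\frac12]^2$ and has bounded derivatives of orders $1$ to $3$. For any constant $z_0$, define the chain

$$h(z)=\sum_{j=1}^TH(z_{j-1},z_j),\qquad z\in\mathbb R^T.$$

We have $\|\nabla h\|\le C\sqrt T$. Its Hessian is tridiagonal, so $\|\nabla^2h\|\le C$.

**Lemma 4.** *Let $0<\lambda\le c_0$, $0\le\nu\le1$, $R\ge\sqrt T$, $d\ge1000R^2\ln d$ and $K=\lfloor n/40000\rfloor\ge1$. For every deterministic algorithm with fewer than $KT$ queries, there are $C^\infty$ functions $f,g$ satisfying Assumptions 1–2 and a matrix $U=(u_1,\dots,u_T)$ with orthonormal columns such that*

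$$\phi(x)=\lambda^2h(Z(x))+\tfrac\nu2\|x\|^2,\qquad Z(x):=U^\top\rho(x/\lambda).\tag{10}$$

*Moreover, $\phi$ is $\ell$-smooth and $Z_T(\hat x)=0$.*

*Proof. Step 1: isolate the last active link.* Define

$$h_j(z)=\big[H(z_{j-1},z_j)-H(z_{j-1},0)\big]\,\big[1-\chi(\Sigma_j(z))\big],\qquad\Sigma_j(z)=\sum_{i\ge j}\chi(z_i)^2.$$

On the closed support of $h_j$ we have $\Sigma_j\le\frac12$, so $|z_i|<\frac12$ for all $i\ge j$. If $j\ge2$, we also have $|z_{j-1}|\ge\frac12$ there. Hence these supports are pairwise disjoint.

On the support of $h_j$, the first bracket and its first three derivatives are bounded. Also $\|\nabla\Sigma_j\|^2\le C\Sigma_j\le C$, and the second and third derivatives of $\Sigma_j$ are diagonal with bounded entries. Thus $\|D^ih_j\|\le C$ for $0\le i\le3$.

Let $z_{<j}$ be $z$ with coordinates $j,\dots,T$ set to zero. If $|z_i|<\frac14$ for all $i\ge j$, the definitions give

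$$h(z)-h_j(z)=h(z_{<j}),\qquad h_i(z)=h_i(z_{<j})\ \ (i<j),\qquad h_i(z)=0\ \ (i>j).\tag{11}$$

*Step 2: route that link through the lower level.* Given $U$ and vectors $b_1,\dots,b_T$ satisfying (5) with $\|b_j\|\le36$, put

$$\begin{aligned}
f(x,y)&=\lambda^2\Big(h-\sum_jh_j\Big)(Z(x))+\tfrac\nu2\|x\|^2+\langle a,y\rangle,\\
g(x,y)&=\tfrac12y^\top Qy-\lambda^3\sum_jh_j(Z(x))\,\theta(\langle b_j,y\rangle/\lambda).
\end{aligned}\tag{12}$$

The Hessian of $\lambda^2h\circ Z$ has norm at most $C+C\sqrt T/R\le C$. By disjointness of the supports, $f$ is therefore $C$-smooth. For the same reason, the coupling term in $g$ has second derivative at most $C\lambda$ and third derivative at most $C$. For small $\lambda$, $g$ is thus $\frac12$-strongly convex in $y$.

Fix $x$. At most one number $t=\lambda^2h_j(Z(x))$ is nonzero; if none is, take any $j$ and $t=0$. The point $y=S(tb_j)$ satisfies $|\langle b_j,y\rangle|\le C\lambda^2<\lambda/4$. Near this point, $g(x,\cdot)$ equals $\frac12y^\top Qy-t\langle b_j,y\rangle$. So $y$ satisfies the LL optimality conditions and equals $y^*(x)$. By (5), $\langle a,y^*(x)\rangle=t$, which proves (10). Also $y^*(0)=0$.

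*Step 3: choose the hidden vectors.* Pad the run to $KT$ queries, the last of which is at $\hat x$. Split them into $T$ stages of $K$ queries each. Answer stage $j$ with the functions $(f^j,g^j)$ obtained from (12) by setting $u_i=0$ and $b_i=0$ for all $i\ge j$. When stage $j$ ends, choose:

- $b_j$ by Lemma 2, orthogonal to the vectors $y,w$ of all queries in stage $j$;
- a unit vector $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to the vectors $x,v$ of all queries in stage $j$, such that $|\langle u_j,\rho(x/\lambda)\rangle|<\frac14$ at all earlier query points $x$.

Such a $u_j$ exists. The orthogonality conditions leave dimension at least $d-T-2K\ge d/2$, and there are at most $d^2$ earlier queries. By (6), a uniform choice fails with probability at most $2d^2e^{-d/(256R^2)}<1$.

*Step 4: verify the replies.* Consider the final functions (12) and a query of stage $j$. At that query $Z_j=0$ and $|Z_i|<\frac14$ for $i>j$, so (11) holds nearby. In a neighborhood of the query, therefore, $f=f^j$ and

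$$g-g^j=-\lambda^3h_j(Z(x))\,\theta(\langle b_j,y\rangle/\lambda)=\langle u_j,x\rangle\langle b_j,y\rangle E(x,y)$$

for a smooth function $E$. The factorization holds because $h_j(z)$, $Z_j(x)$ and $\theta(t)$ are smooth multiples of $z_j$, $\langle u_j,x\rangle$ and $t$, respectively.

Both linear factors vanish at the query, so the difference has zero value and zero gradient. Its Hessian maps $(v,w)$ to $E\cdot(\langle b_j,w\rangle u_j,\langle u_j,v\rangle b_j)=0$. Hence every reply agrees with the single pair $(f,g)$, and the algorithm has the simulated run on that pair. Since $\hat x$ belongs to stage $T$, we have $Z_T(\hat x)=0$. ∎

Now fix a nondecreasing $C^\infty$ function $\Psi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.

*Proof of (a).* Take

$$H(s,t)=-\Psi(s)(2+\arctan t),\quad z_0=1,\quad\nu=\tfrac14,\quad\lambda=5\sqrt\epsilon,\quad T=\lfloor1/\epsilon\rfloor,$$

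and $R=C_1\sqrt T$ with $C_1$ a large universal constant. The hypothesis on $d$ implies the one in Lemma 4. Since $-4T\le h\le0$, the initial gap is at most $4T\lambda^2\le100$. So Assumption 3 holds.

If $\|\hat x/\lambda\|>R$, then $\|\nabla\phi(\hat x)\|/\lambda\ge R/4-C\sqrt T\ge\frac14$.

Otherwise $z=Z(\hat x)=U^\top\hat x/\lambda$. As $z_T=0$, there is a first index $j$ with $z_j<1$. Then $\Psi(z_{j-1})=1$, and the next link, if present, contributes a nonpositive term to $\partial_jh$. Hence

$$\frac{\langle u_j,\nabla\phi(\hat x)\rangle}\lambda\le-\frac1{1+z_j^2}+\frac{z_j}4\le-\frac14,$$

as one checks separately for $-1\le z_j<1$ and $z_j<-1$. In both cases $\|\nabla\phi(\hat x)\|^2\ge25\epsilon/16$. ∎

*Proof of (b).* Let $\omega(t)=\int_{-\infty}^t\Psi(s/2)\,ds$. This function is convex and nonnegative, vanishes for $t\le1$, and satisfies $t-2\le\omega(t)\le t_+$. Apply Lemma 4 with

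$$H(s,t)=\omega(s-t),\quad T=\lfloor1/(4\sqrt\epsilon)\rfloor,\quad z_0=3T,\quad\nu=0,\quad R=3T^{3/2},\quad\lambda=1/R.$$

On the unit ball $Z$ is linear, so $\phi$ is convex there. Moreover $\phi\ge0$, $\phi(0)\le1$, and $\phi$ vanishes at the unit vector $3T\lambda U\mathbf 1$. Since $Z_T(\hat x)=0$, telescoping gives $h(Z(\hat x))\ge3T-2T=T$. Therefore $\phi(\hat x)\ge1/(9T^2)>\epsilon$. ∎

### D. Proof of Proposition 4

Let $\delta=c_0\sqrt{\epsilon/n}$. Solving the LL problem to distance $\delta^2$ gives $\phi$ to error $C\delta^2$. A forward difference of length $\delta$ then gives any unit directional derivative of $\phi$ to error $C\delta$. If $d\le m$, use the coordinate directions.

If $d>m$, let $B=\nabla_{xy}g(x,y^*(x))\in\mathbb R^{d\times m}$. By (7), $\|y^*(x+v)-y^*(x)\|\le2\|B^\top v\|+o(\|v\|)$. Hence

$$|\langle\nabla\phi(x),v\rangle|\le|\langle\nabla_xf(x,y^*(x)),v\rangle|+2\ell\|B^\top v\|.$$

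At the computed LL solution $y$, let $V$ be the span of $\nabla_xf(x,y)$ and the $m$ forward differences of $\nabla_xg(x,\cdot)$, of length $\delta$, along the coordinate directions. These difference quotients approximate the columns of $B$ to error $C\delta$. So the component of $\nabla\phi(x)$ orthogonal to $V$ has norm at most $C\sqrt m\,\delta$. Now use an orthonormal basis of $V$ as the directions.

In either case, $\mathcal O(n\ln(n/\epsilon))$ queries give $G_t$ with $\|e_t\|^2\le\epsilon/20$. Output the iterate with the smallest $\|G_t\|$. By (8), its gradient has norm at most $\sqrt{\epsilon/10}+2\sqrt{\epsilon/20}<\sqrt\epsilon$. ∎

### E. Proofs for Section IV-A

*Proof of Lemma 3.* Restrict all functions to a unit-speed segment $x(t)$, $0\le t\le r$. Primes denote derivatives in $t$, which exist almost everywhere. Let $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle_*$ refer to $L^2$ of the uniform probability measure on $[0,r]$. By Fubini's theorem in each coordinate direction, it suffices to prove $\|(F_\gamma-\phi)'\|_*^2\le Cr$.

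For $0\le\sigma\le1/\gamma$ put

$$s_\sigma=y_\sigma-\ell^{-1}\nabla_y(g+\sigma f)(x(t),y_\sigma).$$

Optimality says that $y_\sigma=(s_\sigma)_+$. Both functions are $C$-Lipschitz in $(t,\sigma)$. Differentiate, and freeze the Hessian of $g$ at $(x(0),y_0(x(0)))$. Since $\sigma\le r$, we obtain a constant matrix $W$ and a constant vector $q$, independent of $\sigma$, with

$$\|s_\sigma'-Wy_\sigma'-q\|\le Cr,\qquad\|W\|\le\kappa:=1-1/(2\ell).\tag{13}$$

Write $s=s_0$ and $y=y_0$. A subscript $i$ will denote a coordinate.

*Step 1: $s'$ is close to a step function with few pieces.* Let $p$ be any $\mathbb R^m$-valued step function. We construct a step function $\tilde p$ with at most $2m+1$ times as many pieces and

$$\|y'-\tilde p\|_*\le\|s'-p\|_*.$$

Fix a closed piece $I$ on whose interior $p=v$, and a coordinate $i$. Let $I_i$ be the interval between the first and last zeros of $s_i$ in $I$; it is empty if there are none. Set $\tilde p_i=0$ on $I_i$ and $\tilde p_i=v_i\mathbf 1[s_i>0]$ on $I\setminus I_i$. This adds at most two breakpoints per coordinate and piece.

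On $I\setminus I_i$ we have $|y_i'-\tilde p_i|\le|s_i'-v_i|$. On $I_i$, the function $s_i'$ has integral zero, so

$$\int_{I_i}|y_i'|^2\le\int_{I_i}|s_i'|^2\le\int_{I_i}|s_i'-v_i|^2.$$

Summing over coordinates and pieces proves the inequality. By (13),

$$\|s'-(W\tilde p+q)\|_*\le\kappa\|s'-p\|_*+Cr.$$

Start from $p=0$ and repeat $J$ times. Since $\kappa^J\le r$, we obtain a step function $p$ with at most $M=(2m+1)^J$ pieces and $\|s'-p\|_*\le Cr$. Replacing $p$ on each piece by the mean of $s'$ does not increase the error, and ensures $\|p(t)\|\le C$.

*Step 2: nearly degenerate coordinates move little.* Let $\tau=C/\gamma$ be an upper bound on $\|s_\sigma-s\|$. Let $\Pi(t)$ project onto the coordinates with $|s_i(t)|\le\tau$. Almost everywhere, $(\Pi s')_i$ is the derivative of $s_i$ clipped to $[-\tau,\tau]$. Its integral over any interval is therefore at most $2\tau$ in absolute value. By the choice of $\gamma$,

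$$\|\Pi s'\|_*^2=\langle\Pi s',s'-p\rangle_*+\langle\Pi s',p\rangle_*\le Cr+\frac{CM\sqrt m\,\tau}{r}\le Cr.\tag{14}$$

*Step 3: compare the two responses.* Almost everywhere $y_\sigma'=D_\sigma s_\sigma'$, where $D_\sigma$ projects onto the positive coordinates of $s_\sigma$. The projectors $D_\sigma$ and $D_0$ differ only on coordinates retained by $\Pi$. From

$$y_\sigma'-y'=D_\sigma(s_\sigma'-s')+(D_\sigma-D_0)s'$$

and (13), we get $(1-\kappa)\|y_\sigma'-y'\|\le Cr+\|\Pi s'\|$. By (14), $\|y_\sigma'-y'\|_*^2\le Cr$.

The derivative of $f(x,y_\sigma)-f(x,y)$ is at most $C\sigma+\ell\|y_\sigma'-y'\|$ in absolute value. Average over $\sigma$ using (3), whose integrand is Lipschitz on this segment. Jensen's inequality gives $\|(F_\gamma-\phi)'\|_*^2\le Cr$. ∎

*Proof of Theorem 5.* The inner errors change (4) by at most $Cr$. Also $\|\nabla\phi(x_t+\xi_t)-\nabla\phi(x_t)\|\le\ell r\sqrt d$. Lemma 3, applied conditionally on $x_t$, gives $\mathbb E\|e_t\|^2\le Cdr\le\epsilon/20$. By (8), $\mathbb E\|\nabla\phi(\hat x)\|^2\le\epsilon/10$, and Markov's inequality gives the success probability.

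By Lemma 1, $\|e_t\|\le C$ on every run. By Appendix A, each inner solve therefore costs $\mathcal O(\ln(T\gamma/r))=\mathcal O(\ln(2m)\ln(d/\epsilon))$ queries. ∎

### F. Proof of Theorem 6

*(a)* Use $\theta$ and $\rho$ from Appendix C, with a universal $R\ge1+\sup\|D\rho\|$. Let $\lambda=5\sqrt\epsilon$. For a unit vector $u$, put $Z(x)=\langle u,\rho(x/\lambda)\rangle$ and

$$f=\tfrac12\|x\|^2+\langle\bar a,y\rangle,\qquad g=\tfrac12\|y\|^2-\lambda^3Z(x)\,\theta(\langle\bar b,y\rangle/\lambda).$$

The derivative bounds and strong convexity follow as for (12).

Put $t=\lambda^2Z(x)$. The points $(t\bar b)_+$ and $(t\bar b-\bar a/\gamma)_+$ both satisfy $|\langle\bar b,y\rangle|\le4|t|<\lambda/4$. Indeed, this inner product vanishes at $t=0$ and is $4$-Lipschitz in $t$. The cutoff is therefore inactive at these points, and they are the two inner solutions. So

$$\phi(x)=\tfrac12\|x\|^2+\lambda^2Z(x),\qquad F_\gamma(x)=\tfrac12\|x\|^2+P_\gamma(\lambda^2Z(x)),$$

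and Assumptions 1–3 hold.

Let $\tau=1/(25(1+\Gamma\epsilon))$ and suppose $|Z(x)|<\tau$. Then $|t|<1/\Gamma$, so the reply at $(x,\gamma)$ is $(\frac12\|x\|^2-4/\gamma,\ x)$, whatever $u$ is. Such a point also has $\|\nabla\phi(x)\|^2>\epsilon$. If $\|x/\lambda\|\le R$, this holds because $\langle u,\nabla\phi(x)\rangle=\lambda(1+Z(x))>\lambda/2$. Otherwise $\|\nabla\phi(x)\|\ge\lambda(R-\sup\|D\rho\|)\ge\lambda$.

Fix the method's random seed and run it on these $u$-independent replies. This determines $N+1$ points, including the output. Draw $u$ uniformly from the unit sphere. By (6), all these points satisfy $|Z|<\tau$, except with probability $2(N+1)e^{-d\tau^2/(8R^2)}$. When they do, the true run coincides with the simulated one and fails. Averaging over seeds and then fixing a suitable $u$ proves the claim.

*(b)* We use a Gaussian version of the smoothing argument of [7]. Let $\xi\sim\mathcal N(0,\alpha^2I)$ with $\alpha=c_0\sqrt{\epsilon/d}$. For every unit vector $v$, integration by parts and Lemma 1 give

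$$\big|\mathbb E\langle v,\nabla(F_\gamma-\phi)(x+\xi)\rangle\big|=\alpha^{-2}\big|\mathbb E[\langle v,\xi\rangle(F_\gamma-\phi)(x+\xi)]\big|\le\frac C{\gamma\alpha}.$$

So $\nabla F_\gamma(x+\xi)$ estimates $\nabla\phi(x)$ with bias at most $C/(\gamma\alpha)+\ell\alpha\sqrt d$. Its variance is at most $C$, again by Lemma 1. Take $c_0$ small and then $\gamma=C\sqrt d/\epsilon$ with $C$ large, so that the squared bias is at most $\epsilon/40$. Averaging $\mathcal O(\epsilon^{-1})$ independent samples gives $\mathbb E\|e_t\|^2\le\epsilon/20$. By (8) and Markov's inequality, a uniformly random iterate succeeds with probability at least $0.9$. The total number of calls is $\mathcal O(\epsilon^{-2})$. ∎
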